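\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\wh}{\hat{\omega}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of local convergence for frequency and voltage control in hybrid AC/DC networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hybrid AC/DC network, interlinking converters couple the regulation of AC frequencies to that of DC voltages. Watson and Lestas proposed a distributed secondary controller for a connected lossless model of such a network. Their main theorem states that, near an equilibrium whose line angles are below $\pi/2$, it restores the frequencies and the weighted average DC voltages and shares power optimally. We give a short, self-contained proof of this theorem. The nonlinear energy function, the invariance principle and the separate analysis of the DC voltages are replaced by one eigenvector computation and an elementary bound on the length of a trajectory. The proof also shows that each nearby solution converges exponentially to a single equilibrium. It needs no generator damping, provided that the communication graph is connected and includes every bus, as in the original design. The same computation proves local stability of the accompanying primary controller.
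\end{abstract}

\section{Introduction}

\emph{Motivation:} An interlinking converter (ILC) passes a power imbalance from an AC subsystem to a DC subsystem and back, so the two cannot be regulated separately. Watson and Lestas \cite{WL} proposed a primary and a secondary control scheme in which each ILC sets its AC frequency from DC voltages. Their main result \cite[Theorem~4]{WL} is that the secondary scheme converges locally to an optimal power allocation, with nominal frequencies and nominal weighted average voltages.

Three features complicate its proof. The equilibria need not be isolated, the average DC voltages have no damping of their own, and the individual DC voltages are invisible to the controller. The proof in \cite{WL} differentiates a nonlinear energy function with four parts, constructs a compact invariant set, applies LaSalle's principle, and then studies a further differential equation for the voltages. We show that all three features can be handled by linear algebra at the given equilibrium.

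\emph{Related work:} The model, the controllers and the original theorems are due to \cite{WL}, whose ILC law builds on the matching control of \cite{Jouini}. We know of no other proof for this closed loop. Related controllers for mixed AC and DC grids are analyzed by Lyapunov or passivity methods in \cite{Andreasson,WL2,SG}. For AC networks with distributed averaging control, local exponential stability was obtained by linearization for a first-order inverter model in \cite{SDB}, and by a strict Lyapunov function with two cross terms for damped swing equations in \cite{WDM}.

Our general tools are classical. Excluding eigenvectors on which the dissipation vanishes is the usual observability test for partially damped networks \cite{Koerts,GS}. Estimating the velocity instead of the state is Krasovskii's method \cite{Krasovskii}; see also \cite{FS}. Our Lemma~\ref{lem} is an elementary case of linearized stability for manifolds of equilibria \cite{PSZ}, and we prove it directly. Identity \eqref{eq:energy} is the small-signal form of the energy balance in \cite{WL}.

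\emph{Contribution:} We work with the connected lossless model of \cite{WL} (Assumption~\ref{as:1}), near an equilibrium with line angles below $\pi/2$ (Assumption~\ref{as:2}).
\begin{enumerate}
\item We give a short proof of \cite[Theorem~4]{WL} that uses no result of that paper. The key observation is that the AC terminal of an ILC communicates but does not generate. In a mode that does not decay, all controller states agree, and this one bus holds their common value constant.
\item The same proof gives exponential convergence to a single equilibrium, and allows zero generator damping. It also covers the primary scheme.
\end{enumerate}
For completeness we prove the two power sharing theorems of \cite{WL} as well, and we keep its theorem numbering.

\emph{Paper structure:} Section~\ref{sec:form} recalls the model and Section~\ref{sec:res} states the results. Section~\ref{sec:case} works out two small examples and Section~\ref{sec:con} concludes. All proofs are in the appendix.

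\section{Problem formulation}\label{sec:form}

\subsection{Network model}

The set of buses is $N=N_{ac}\cup N_{dc}$. The arbitrarily oriented lines in $E_{ac}$ join AC buses, and those in $E_{dc}$ join DC buses. The DC subsystems $N_k^{dc}$ are the connected components of $(N_{dc},E_{dc})$. Each bus $i$ in a set $X_{ac}\subseteq N_{ac}$ is the AC terminal of exactly one ILC, whose DC terminal is denoted by $d(i)$. The other AC buses are called generator buses. Table~\ref{tab} lists the variables.

\begin{table}[!ht]\centering
\caption{Notation}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl}
\hline
$\eta$ & angle differences across the AC lines\\
$\omega$, $\omega^G$ & frequency deviations at AC buses, at generator buses\\
$V$ & voltage deviations at DC buses\\
$p^G$, $p^L$ & generation and load, indexed by $N$\\
$p^X$ & power leaving each bus through ILCs\\
$M$, $D$ & diagonal matrices of generator inertia and damping\\
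$C$ & diagonal matrix of DC capacitances\\
$\Gamma$ & diagonal matrix of AC line susceptances\\
$G$ & Laplacian of the DC lines, with weights $1/R_{ij}$\\
$\one$, $e_j$ & all-ones vector, $j$th coordinate vector\\
\hline
\end{tabular}
\end{table}

\begin{assumption}\label{as:1}
The network has the following properties.
\begin{itemize}
\item 1a: There is at least one ILC, and the lines and ILCs together connect all buses.
\item 1b: Inertias, capacitances, susceptances and DC resistances $R_{ij}$ are positive, $D\geq0$, and $p^L$ is constant.
\item 1c: Line losses are neglected and the ILCs are lossless, so that $p^X=\sum_{i\in X_{ac}}p_i^X(e_i-e_{d(i)})$.
\item 1d: There is no generation at the buses in $X_{ac}$.
\end{itemize}
\end{assumption}

\emph{Remark 1:} This is the setting of \cite{WL}, except that $D$ is positive definite there. Connectedness of the whole network is what gives a common steady-state frequency, there and here.

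Let $A$ be the $|N|\times|E_{ac}|$ incidence matrix of the AC lines, so that $(A^T\phi)_{ij}=\phi_i-\phi_j$. Its rows at DC buses are zero. We list the generator buses first, then $X_{ac}$, then $N_{dc}$. The dynamics \cite[(1)]{WL} are
\begin{subequations}\label{eq:sys}
\begin{gather}
\dot\eta_{ij}=\omega_i-\omega_j,\quad (i,j)\in E_{ac},\label{eq:angle}\\
\begin{bmatrix}M\dot\omega^G+D\omega^G\\0\\C\dot V+GV\end{bmatrix}
+A\Gamma\sin\eta+p^X=p^G-p^L.\label{eq:bal}
\end{gather}
\end{subequations}
The middle rows of \eqref{eq:bal} determine $p^X$ as a function of $\eta$.

Each control scheme assigns to every DC bus a \emph{virtual frequency} $\wh_j$ that is linear in $V$. At AC buses we put $\wh_j=\omega_j$, so \eqref{eq:angle} reads $\dot\eta=A^T\wh$. In both schemes the ILC law is
\begin{equation}\label{eq:ilc}
\wh_i=\wh_{d(i)},\quad i\in X_{ac}.
\end{equation}
Thus $\wh$ is a linear function of $(\omega^G,V)$. The closed loop is a smooth ordinary differential equation $\dot x=f(x)$, where $x$ consists of $\eta$, $\omega^G$, $V$ and any controller states.

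\subsubsection{Equilibrium conditions}
An equilibrium is a point $x^*$ with $f(x^*)=0$. As in \cite{WL}, the convergence results concern a given equilibrium that satisfies the usual security constraint.

\begin{assumption}\label{as:2}
$|\eta_{ij}^*|<\pi/2$ on every AC line.
\end{assumption}

\subsection{Control objectives}

The first objective is convergence. We call $x^*$ \emph{exponentially semistable} if there are an open neighbourhood $\Omega$ of $x^*$ and constants $a,\kappa>0$ such that every solution starting in $\Omega$ exists for all $t\geq0$ and tends to an equilibrium $x^\infty$, with
\begin{equation}\label{eq:exp}
|x(t)-x^\infty|\leq\kappa e^{-at}|x(0)-x^*|.
\end{equation}
The limit may depend on $x(0)$. The neighbourhood is taken in the full state space, so the initial angles need not sum to zero around cycles.

The second objective is that the steady-state generation should solve
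\begin{subequations}\label{eq:opt}
\begin{align}
\min_{p^G}\quad&\tfrac12(p^G)^TQp^G\\
\text{subject to}\quad&\one^Tp^G=\one^Tp^L+\one^TD\omega^G,\label{eq:feas}\\
&p_i^G=0,\quad i\in X_{ac},
\end{align}
\end{subequations}
where $Q$ is diagonal and positive definite. Let $\Qt$ be diagonal, with $\Qt_{jj}=0$ on $X_{ac}$ and $\Qt_{jj}=1/Q_{jj}$ elsewhere. By strict convexity and the Lagrange condition, the minimizer is the unique multiple of $\Qt\one$ that satisfies \eqref{eq:feas}. Summing the rows of \eqref{eq:bal} shows that every equilibrium satisfies \eqref{eq:feas}.

\section{Main results}\label{sec:res}

\subsection{Decentralized primary control}

The primary scheme of \cite{WL} combines \eqref{eq:ilc} with
\begin{equation}\label{eq:pri}
\wh_j=mV_j\ \ (j\in N_{dc}),\qquad p^G=p^G_{nom}-\Qt\wh,
\end{equation}
where $m>0$ and $p^G_{nom}$ is a fixed multiple of $\Qt\one$.

\begin{theorem}[Stability]\label{t1}
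Under Assumption~\ref{as:1}, every equilibrium of \eqref{eq:sys}, \eqref{eq:ilc}, \eqref{eq:pri} that satisfies Assumption~\ref{as:2} is exponentially semistable.
\end{theorem}

Power sharing under this scheme becomes optimal as the DC resistances tend to zero.

\begin{theorem}[Power sharing]\label{t2}
Let Assumption~\ref{as:1} hold and let all DC line resistances be at most $R$. At every equilibrium of \eqref{eq:sys}, \eqref{eq:ilc}, \eqref{eq:pri}, the distance from $p^G$ to the minimizer of \eqref{eq:opt} is $O(\sqrt R)$. The implied constant is independent of the resistances and of the equilibrium.
\end{theorem}

\subsection{Distributed secondary control}

Let $\bar V_k=\sum_{j\in N_k^{dc}}C_jV_j$ be the weighted average voltage deviation of subsystem $k$. Let $\Lc$ be the Laplacian of a connected undirected communication graph with vertex set $N$, let $T_\xi$ be diagonal and positive definite, and let $m>0$. The secondary scheme of \cite{WL} combines \eqref{eq:ilc} with
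\begin{subequations}\label{eq:sec}
\begin{gather}
\wh_j=m\bar V_k\ \ (j\in N_k^{dc}),\qquad p^G=\Qt\xi,\label{eq:virt}\\
T_\xi\dot\xi=-\Lc\xi-\Qt\wh.\label{eq:xi}
\end{gather}
\end{subequations}

\begin{theorem}[Power sharing]\label{t3}
Under Assumption~\ref{as:1}, every equilibrium of \eqref{eq:sys}, \eqref{eq:ilc}, \eqref{eq:sec} has $\omega=0$ and $\bar V=0$, and its generation solves \eqref{eq:opt}.
\end{theorem}

The next statement is the main theorem. It contains \cite[Theorem~4]{WL}, which asserts convergence to a set of such equilibria when $D$ is positive definite.

\begin{theorem}[Convergence to optimality]\label{t4}
Under Assumption~\ref{as:1}, every equilibrium $x^*$ of \eqref{eq:sys}, \eqref{eq:ilc}, \eqref{eq:sec} that satisfies Assumption~\ref{as:2} is exponentially semistable. Each solution $(\eta,\omega^G,V,\xi)$ starting in some open neighbourhood of $x^*$ therefore converges exponentially to an equilibrium at which $\omega=0$, $\bar V=0$ and $p^G$ solves \eqref{eq:opt}.
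\end{theorem}

\emph{Remark 2:} The only information taken from the energy balance is a sign: in a mode that does not decay, the network cannot supply energy to the controller. This forces the states $\xi_j$ to agree, and the rest of the mode then vanishes by substitution. The nonlinear energy function of \cite{WL} remains useful for estimating the region of attraction, which we do not attempt.

\section{Case studies}\label{sec:case}

Two examples explain the form of the proof, which does not depend on them. Take a generator bus $0$, AC lines $(1,0)$ and $(2,0)$, and ILCs from buses $1$ and $2$ to DC buses $3$ and $4$ respectively. Let all loads be zero and all other parameters be one. Apply the secondary scheme with the complete communication graph.

\emph{Two DC subsystems:} Suppose there is no DC line. The subspace given by $\omega_0=\xi_0=0$ and
\[
(\eta_{20},V_4,\xi_2,\xi_4)=-(\eta_{10},V_3,\xi_1,\xi_3)
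\]
is invariant. On it, $\dot\xi_1=-5\xi_1$ and
\[
\dot\eta_{10}=V_3,\quad \dot V_3=\xi_3-\sin\eta_{10},\quad \dot\xi_3=-5\xi_3-V_3.
\]
The DC subsystems swing against each other while the generator stays at rest, much as in the three-machine system of \cite[Example~1]{SG}. Hence $\omega^G\equiv0$ alone does not force $\bar V=0$. The corresponding step in the proof of \cite[Theorem~4]{WL} also needs the dissipation in the communication graph, and our proof is built on that term.

\emph{One DC subsystem:} Now add the DC line $(3,4)$. Then $\omega_1=\omega_2$, so $\eta_{10}-\eta_{20}$ is conserved. For every $s$ there is an equilibrium with $\omega_0=0$, $\xi=0$ and
\[
\eta_{10}=-\eta_{20}=s,\qquad V_4=-V_3=\tfrac12\sin s.
\]
The Jacobian is therefore singular, although the AC graph is a tree. For this reason we test it only on a subspace that contains all velocities, here the hyperplane $\eta_{10}=\eta_{20}$.

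\section{Conclusion}\label{sec:con}

For the connected lossless model of Watson and Lestas, local convergence of both control schemes near a secure equilibrium follows from one inequality for the eigenvectors of the Jacobian. The argument treats the DC voltages together with the other states. It gives an exponential rate and a single limit point, and it does not use generator damping.

\section*{Appendix}

We first prove a lemma and set up the eigenvector equations shared by Theorems~\ref{t1} and~\ref{t4}. The proof of Theorem~\ref{t4} uses only this material and Theorem~\ref{t3}. We write $z^H$ for the conjugate transpose, $|z|_P^2=z^HPz$ for $P\geq0$, and $z_{dc}$ for the DC part of a vector indexed by $N$.

\begin{lemma}\label{lem}
Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ with values in a subspace $S$, and let $f(x^*)=0$. If every eigenvalue of the restriction of $J=f'(x^*)$ to $S$ has negative real part, then $x^*$ is exponentially semistable.
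\end{lemma}

\emph{Proof:} Each $f'(x)$ maps into $S$. The inner product $\langle u,v\rangle=\int_0^\infty(e^{Jt}u)^Te^{Jt}v\,dt$ on $S$ satisfies $2\langle v,Jv\rangle=-|v|^2$. Extend it to $\mathbb R^n$, with norm $\|\cdot\|$. By continuity there are $a,r>0$ such that
\[
\langle v,f'(x)v\rangle\leq-a\|v\|^2\quad\text{for }v\in S,\ \|x-x^*\|\leq r.
\]
The velocity $v=\dot x$ lies in $S$ and satisfies $\dot v=f'(x)v$. Hence $\|\dot x(t)\|\leq e^{-at}\|f(x(0))\|$ while $x$ stays in this ball, and the distance travelled is at most $\|f(x(0))\|/a$. A solution starting in
\[
\Omega=\{x:\|x-x^*\|+\|f(x)\|/a<r\}
\]
therefore never reaches the boundary of the ball. It has finite length, so it has a limit $x^\infty$, and $f(x^\infty)=\lim\dot x=0$. Integrating the velocity bound over $[t,\infty)$ gives \eqref{eq:exp}, since $f$ is Lipschitz on the ball and $f(x^*)=0$. \qedsymbol

\emph{Eigenvector equations:} For either scheme, let $U$ be the range of the linear map $(\omega^G,V)\mapsto\wh$. We use the same letter for its complexification. Note that $\one\in U$. By \eqref{eq:ilc}, a vector in $U$ has equal entries at the two terminals of each ILC, so
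\begin{equation}\label{eq:orth}
\phi^Hp^X=0\quad\text{for all }\phi\in U.
\end{equation}
Since $\dot\eta=A^T\wh$, the vector field takes values in the subspace $S=\{x:\eta\in A^TU\}$. By Lemma~\ref{lem}, it suffices to show that a complex vector $x$ with
\[
Jx=\lambda x,\quad\sigma:=\re\lambda\geq0,\quad\eta=A^T\theta,\quad\theta\in U,
\]
must be zero. Here, and in the proofs of Theorems~\ref{t1} and~\ref{t4}, the variables denote the components of $x$ and the corresponding linearized quantities. The matrix $K=\Gamma\diag(\cos\eta^*)$ is positive definite by Assumption~\ref{as:2}. Linearizing \eqref{eq:sys} gives $\lambda\eta=A^T\wh$ and
\begin{equation}\label{eq:eig}
\begin{bmatrix}(\lambda M+D)\omega^G\\0\\(\lambda C+G)V\end{bmatrix}+AK\eta+p^X=p^G.
\end{equation}
Multiply by $\wh^H$, use \eqref{eq:orth} and take real parts:
\begin{multline}\label{eq:energy}
\re(\wh^Hp^G)=\sigma|\omega^G|_M^2+|\omega^G|_D^2+\sigma|\eta|_K^2\\
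+\re\big(\wh_{dc}^H(\lambda C+G)V\big)\geq0.
\end{multline}
To check the sign, note that the last term is $m\sigma|V|_C^2+m|V|_G^2$ under primary control. Under secondary control it is $m\sigma|\bar V|^2$, because
\begin{equation}\label{eq:sum}
\sum_{j\in N_k^{dc}}\big((\lambda C+G)V\big)_j=\lambda\bar V_k.
\end{equation}

\emph{Proof of Theorem~\ref{t1}:} Here $p^G=-\Qt\wh$, so \eqref{eq:energy} gives $\Qt\wh=0$. Hence $\omega^G=0$ and $V=0$, and \eqref{eq:eig} reduces to $AK\eta+p^X=0$. Multiplying by $\theta^H$ gives $|\eta|_K^2=0$. Thus $x=0$. \qedsymbol

\emph{Proof of Theorem~\ref{t2}:} At an equilibrium $A^T\wh=0$, so multiplying \eqref{eq:bal} by $\wh^T$ gives
\[
|\omega^G|_D^2+m|V|_G^2+|\wh|_{\Qt}^2=\wh^T(p^G_{nom}-p^L).
\]
By \eqref{eq:ilc}, $|\cdot|_{\Qt}$ is a norm on $U$. The right side is therefore at most $b|\wh|_{\Qt}$, with $b$ independent of the resistances, and so $m|V|_G^2\leq b^2/4$. Thus $\wh$ changes by $O(\sqrt R)$ across each DC line, and it does not change across AC lines or ILCs. By connectedness and \eqref{eq:pri}, $p^G=c\Qt\one+O(\sqrt R)$ for some scalar $c$. The minimizer $c^*\Qt\one$ has the same sum as $p^G$ by \eqref{eq:feas}, so $c-c^*=O(\sqrt R)$. \qedsymbol

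\emph{Proof of Theorem~\ref{t3}:} At an equilibrium, $\wh$ does not change across AC lines, ILCs or DC lines, by \eqref{eq:angle}, \eqref{eq:ilc} and \eqref{eq:virt}. So it is a multiple of $\one$. Summing the rows of \eqref{eq:xi} gives $\one^T\Qt\wh=0$, hence $\wh=0$. Then $\Lc\xi=0$, so $p^G=\Qt\xi$ is a multiple of $\Qt\one$. It satisfies \eqref{eq:feas} and is therefore the minimizer. \qedsymbol

\emph{Proof of Theorem~\ref{t4}:} Here $p^G=\Qt\xi$ and
\begin{equation}\label{eq:eigxi}
(\lambda T_\xi+\Lc)\xi=-\Qt\wh,
\end{equation}
so \eqref{eq:energy} says that $-\sigma|\xi|_{T_\xi}^2-|\xi|_{\Lc}^2\geq0$. Hence $\xi=c\one$ for some scalar $c$. At a bus $i\in X_{ac}$ we have $\Qt_{ii}=0$, so row $i$ of \eqref{eq:eigxi} gives $\lambda c=0$. The whole left side of \eqref{eq:eigxi} then vanishes. Thus $\Qt\wh=0$, that is, $\omega^G=0$ and $\bar V=0$.

Every $\phi\in U$ is constant on each DC subsystem. By \eqref{eq:orth} and \eqref{eq:sum}, multiplying \eqref{eq:eig} by $\phi^H$ now leaves
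\[
(A^T\phi)^HK\eta=c\,\phi^H\Qt\one.
\]
Taking $\phi=\one$ gives $c=0$, and then $\phi=\theta$ gives $\eta=0$.

The middle rows of \eqref{eq:eig} now give $p^X=0$, and the last rows give $(\lambda C+G)V=0$. So $\sigma|V|_C^2+|V|_G^2=0$, and $V$ is constant on each DC subsystem. Since $\bar V=0$, we get $V=0$.

Thus $x=0$, and Lemma~\ref{lem} applies. Theorem~\ref{t3} gives the stated properties of the limit. \qedsymbol

\end{document}
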